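\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\ee}{\mathrm e}

\title{Bounding the Error of Orthogonal Learning on Networks\\ via Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal learning estimates direct and spillover effects on a network by regressing residualized outcomes on residualized treatments. Wu and Yuan bound its squared error by a term of order $n^{-1/2}$ plus the fourth power of the nuisance error. Their proof rests on a general orthogonal-learning theorem, a bracketing maximal inequality for dependent data, and a covering theorem for ReLU networks. We give a short proof that invokes none of these: we expand one square, color the network, and take a union bound over a grid of weights. The argument also improves the first term to order $n^{-1}\log n$. The original statement needs two corrections, and we show that both are necessary. Its pairwise correlation condition must be replaced by the covariance bound that its proof uses, and its implied constant must depend on the correlation parameter.
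\end{abstract}

\section{Introduction}

Under network interference, the outcome of a unit responds to the treatments of its neighbors. Wu and Yuan \cite{wy} estimate these responses edge by edge. They fit the outcome mean and the propensity score, and then fit an attention model to the residuals by least squares. Their main result \cite[Theorem 2]{wy} states that, with probability $1-\delta$, the mean squared error of the estimated effects is $\mathcal O(\cB)$, where
\begin{equation}\label{eq:wy}
\cB:=\frac{d_{K,n}M\cW\cL^{1/2}\Delta}{\delta\sqrt{\tilde n(1-\rho)}}
+\frac{B^2(1+d_{1,n})^2}{(1-\rho)^{3/2}}\,(r_m^4+r_e^4).
\end{equation}
Here $\tilde n$ is the second-stage sample size, $r_m$ and $r_e$ are the nuisance errors, and the constant $\rho<1$ bounds the correlation between two treatments in a neighborhood. The other symbols are defined below.

A proof faces two difficulties. \textit{First}, the loss contains estimated nuisances, whose errors must enter only to the fourth power. \textit{Second}, the losses of nearby units are dependent, and their sum must be controlled uniformly over a class of neural networks.

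\paragraph{Running example: household vouchers.}
Suppose that each household has three members, one of whom is chosen at random to receive a voucher. Two treatments in a household have correlation $-1/2$, yet the three always sum to one. A common shift of the direct and spillover effects therefore cannot be detected. Any error bound needs variation in every linear combination of the local treatments.

\medskip
Earlier work offers two routes to such bounds. The first goes through empirical processes. The proof in \cite{wy} verifies seven conditions of Foster and Syrgkanis \cite{fs}, applies the maximal inequality of Lee and Song \cite{ls}, and evaluates an entropy integral with the covering theorem of Ou and B\"olcskei \cite{ob}. We know of no other proof of \eqref{eq:wy}. The second route bounds an exponential moment for each candidate and takes a union bound \cite{barron,vanerven}. It adapts to dependent data by graph coloring \cite{janson}.

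We take the second route and make two contributions. \textit{First}, we give a self-contained proof of a stronger bound (Theorem~\ref{thm:main}), from which \eqref{eq:wy} follows (Corollary~\ref{cor:wy}). It needs no functional derivatives, bracketing or chaining. \textit{Second}, we identify the sense in which \eqref{eq:wy} is true. Read literally, \cite[Theorem 2]{wy} is false: pairwise correlations do not suffice (Proposition~\ref{prop:pair}), and even under the covariance bound used in its proof, the implied constant is not uniform in $\rho$ (Proposition~\ref{prop:rho}). We prove the corrected statement. The original proof keeps all $n$ units. Ours also allows a random split that discards units, with a constant that depends on the balance of the split.

\section{Problem setup}

We observe covariates $X_i\in[0,1]^p$, treatments $T_i\in\{0,1\}$ and outcomes $Y_i$ on a fixed undirected network with units $V=\{1,\dots,n\}$ and at least one edge. The letter $C$ denotes absolute constants.

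\paragraph{Neighborhood notation.}
Let $\N_r(i)$ be the set of units at distance between $1$ and $r$ from $i$. Write $\bar\N_r(i)=\N_r(i)\cup\{i\}$ and $d_{r,n}=\max_i|\N_r(i)|$. Fix $K\ge1$ and put
\[
k=1+d_{1,n},\qquad \chi=1+d_{2K,n}\le(1+d_{K,n})^2 .
\]
The local data of unit $i$ are $O_i=(Z_i,\bm T_i,Y_i)$, where $Z_i=(X_j)_{j\in\bar\N_K(i)}$ and $\bm T_i=(T_j)_{j\in\bar\N_1(i)}$. The nuisances are the scalar $m_i=\E[Y_i\mid Z_i]$ and the vector $e_i=\E[\bm T_i\mid Z_i]$.

\paragraph{Attention-based interference model.}
A parameter $\theta=(\tilde W,W,\beta)$ assigns to unit $i$ a row of effects $\tau_{i\cdot}(\theta)$, with entries
\[
\tau_{ii}=\tilde W(X_i),\qquad
\tau_{ij}=\alpha_{ij}w_{ij},\quad w_{ij}=W(X_i,X_j),\quad
\alpha_{ij}=\frac{\ee^{\beta|w_{ij}|}}{\sum_{l\in\N_1(i)}\ee^{\beta|w_{il}|}}
\quad(j\in\N_1(i)).
\]
As in \cite[Appendix E.5]{wy}, the parameters in $\Theta$ satisfy $|\beta|\le\bar\beta$, and $\tilde W,W$ are ReLU networks with at most $\cL$ affine layers, width at most $\cW$, weights and biases in $[-\Lambda,\Lambda]$, and values in $[-B,B]$. The width counts the input layer, so $\cW\ge2$. We take the upper bounds $B,\bar\beta,\Lambda$ to be at least one and set
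\[
G=\bar\beta B\max\{B,(\cW\Lambda)^{\cL}\}.
\]
Every row satisfies $\|\tau_{i\cdot}(\theta)\|_\infty\le B$ and $\|\tau_{i\cdot}(\theta)\|_1\le2B$.

\paragraph{Estimator.}
Disjoint folds $V_1,V_2\subseteq V$ are chosen independently of the data. The retained units are $I=V_1\cup V_2$, and $\tilde n=|I|$. For each $i\in V_s$, a first-stage fit $\hat g^{(-s)}$ supplies functions $\hat m_i,\hat e_i$ of $Z_i$. The second stage computes
\[
\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i\in I}\hat\ell_i(\tau_{i\cdot}(\theta)),
\qquad
\hat\ell_i(t)=\bigl(Y_i-\hat m_i-\langle\bm T_i-\hat e_i,t\rangle\bigr)^2 .
\]
We write $\ell_i$ for the same loss with the true nuisances.

\paragraph{Error measures.}
Let $\tau^\star_{i\cdot}$ be the true row, and let $\E_Z$ integrate over the covariates with $\theta$ and the fitted functions held fixed. The theorem in \cite{wy} is stated at the observed covariates, while its proof integrates over them. We cover both by bounding
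\[
\cE(\theta)=\frac1n\sum_{i\in V}\Bigl\{\|\tau_{i\cdot}(\theta)-\tau_{i\cdot}^\star\|_2^2+\E_Z\|\tau_{i\cdot}(\theta)-\tau_{i\cdot}^\star\|_2^2\Bigr\}.
\]
The nuisance errors are averaged over the units at which the cross-fitted values are defined:
\[
r_m^4=\frac1{\tilde n}\sum_{i\in I}\E_Z(\hat m_i-m_i)^4,\qquad
r_e^4=\frac1{k\tilde n}\sum_{i\in I}\E_Z\|\hat e_i-e_i\|_4^4 .
\]
As in \cite[Appendix G.5]{wy}, these are the realized errors. If they are replaced by rates that hold with high probability \cite[Assumption 5]{wy}, the two failure probabilities add.

\section{Identification under correlated treatments}

\noindent\textbf{Assumption 1 (Residual model).}
There is $\theta^\star\in\Theta$ such that, for every $i$, we have $\tau_{i\cdot}^\star=\tau_{i\cdot}(\theta^\star)$ and
\[
Y_i-m_i=\langle\bm T_i-e_i,\tau_{i\cdot}^\star\rangle+\epsilon_i,\qquad \E[\epsilon_i\mid Z_i,\bm T_i]=0 .
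\]

\noindent\textbf{Assumption 2 (Nondegenerate treatments).}
There is $\kappa>0$ such that $\mathrm{Cov}(\bm T_i\mid Z_i)\succeq\kappa\,\mathrm{Id}$ almost surely for every $i$.

\medskip
Assumption 1 is the additive outcome model of \cite{wy}, with the true effects in the fitted class. Assumption 2 holds in each of the following cases.
\begin{itemize}
\item[(a)] \emph{Uniform overlap.} Every value of $\bm T_i$ has conditional probability at least $c_0>0$. The conditional law is then a mixture that gives weight at least $2c_0$ to the uniform law, whose covariance is $\mathrm{Id}/4$. Thus $\kappa=c_0/2$ works.
\item[(b)] \emph{Spectral correlation bound.} All propensities lie in $[c,1-c]$, and the conditional correlation matrix of $\bm T_i$ has eigenvalues at least $1-\rho$. Then $\kappa=c(1-c)(1-\rho)$ works.
\end{itemize}
The proof in \cite[Appendix G.2, condition (81)]{wy} uses Assumption 2 with exactly the value of $\kappa$ in (b), but infers it from the pairwise bound $|\mathrm{corr}(T_j,T_l\mid Z_i)|\le\rho$. Diagonal dominance gives only the eigenvalue bound $1-\rho d_{1,n}$, which suffices when it is positive. In general the gap cannot be closed.

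\begin{proposition}\label{prop:pair}
There are two models on an infinite sequence of disjoint triangles that satisfy the hypotheses of \cite[Theorem 2]{wy}, with $\rho=1/2$ and the same known nuisances, and have the following property. For any estimator, in one of the two models and for infinitely many $n$, the mean squared error on the first $n$ units is at least $3/16$ with probability at least $3/8$.
\end{proposition}

In these models $\cB=\mathcal O(\tilde n^{-1/2})$ at $\delta=1/4$, so the literal statement fails.

\section{Orthogonal estimation bound}

\subsection{Dependence, regularity and data splitting}

\noindent\textbf{Assumption 3 (Local dependence and cross-fitting).}
If $\mathcal S_1,\mathcal S_2\subseteq V$ are at distance greater than $2K$, then $(O_i)_{i\in\mathcal S_1}$ and $(O_i)_{i\in\mathcal S_2}$ are independent. Given the folds, $\hat g^{(-s)}$ is independent of $(O_i)_{i\in V_s}$ for $s=1,2$.

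\medskip
This is the form in which \cite[Appendices G.1 and H.1]{wy} use their Assumption 4 and cross-fitting. There, distant covariates are independent, distant outcomes and treatments are independent given the covariates, and each conditional law involves only the $K$-hop covariates. The joint law therefore factors. We do not need $\hat g^{(-1)}$ to be independent of the data in $V_2$, or the reverse.

\medskip
\noindent\textbf{Assumption 4 (Bounded Lipschitz loss).}
Let $\mathcal T_i$ be the convex hull of the values of $\tau_{i\cdot}(\theta)$ over all $\theta\in\Theta$ and all covariates. Almost surely, $\ell_i$ for $i\in V$ and $\hat\ell_i$ for $i\in I$ are bounded by $M$ and are $L_l$-Lipschitz in $\|\cdot\|_\infty$ on $\mathcal T_i$.

\medskip
This is \cite[Assumption 6]{wy}, required only on $\mathcal T_i$. We set $\Delta^2=\max\{1,\log(GL_l/M)\}$. The maximum reflects the additive $1$ in the nonasymptotic bound of \cite[Appendix G.5]{wy}.

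\medskip
\noindent\textbf{Assumption 5 (Random split).}
There is $q\in(0,1]$ such that $\Pr(\mathcal S\cap I=\emptyset)\le(1-q)^{|\mathcal S|}$ for all nonempty $\mathcal S\subseteq V$. We write $\gamma=\max\{1,\tilde n/(qn)\}$.

\medskip
The proof in \cite{wy} treats the case $I=V$, where Assumption 5 is automatic with $q=\gamma=1$. If $V_1$ is a uniformly random subset of fixed size, it holds with $q=|V_1|/n$, and $\gamma=2$ for folds of equal size. Appendix~\ref{app:split} treats other splits.

\subsection{Theoretical analysis}

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, fix $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\cE(\hat\theta)\le\frac C\kappa\left\{\frac{M\chi}{qn}\left[\cW^2\cL\log\Bigl(1+\frac{3G}\eta\Bigr)+\log\frac1\delta\right]+\gamma L_l\eta\right\}
+\frac{C\gamma B^2k^{3/2}}{\kappa^2}(r_m^4+r_e^4).
\]
\end{theorem}

For bounded $\gamma$, the choice $\eta=M/(qnL_l)$ makes the first term of order
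\[
\frac{M\chi}{\kappa\tilde n}\Bigl[\cW^2\cL(\Delta^2+\log n)+\log\frac1\delta\Bigr].
\]
Thus $\tilde n^{-1/2}$ in \eqref{eq:wy} improves to $\tilde n^{-1}\log n$, and $1/\delta$ improves to $\log(1/\delta)$. A coarser $\eta$ gives the original form, with no factor $\log n$.

\begin{corollary}[The Wu--Yuan bound]\label{cor:wy}
Under Assumptions 1--5, with probability at least $1-\delta$,
\[
\cE(\hat\theta)\le C\gamma^{3/2}\left\{\frac{d_{K,n}M\cW\cL^{1/2}\Delta}{\delta\kappa\sqrt{\tilde n}}+\frac{B^2(1+d_{1,n})^{3/2}}{\kappa^2}(r_m^4+r_e^4)\right\}.
\]
The right side is at most $C\gamma^{3/2}c_0^{-2}\,\cB$ in case \textup{(a)}, for every $\rho\in[0,1)$. It is at most $C\gamma^{3/2}c^{-2}(1-\rho)^{-1/2}\,\cB$ in case \textup{(b)}.
\end{corollary}

Hence the error is $\mathcal O(\cB)$ when $\gamma$ and the overlap and correlation constants are fixed, uniformly in all other parameters. The factor $(1-\rho)^{-1/2}$ is missing from \eqref{eq:wy} because \cite[Appendix G.3]{wy} divides a squared norm by $\sqrt\kappa$ where $\kappa$ is needed. No proof can remove it.

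\begin{proposition}\label{prop:rho}
For every $\rho\in[0,1)$ there is a model with $I=V$ that satisfies Assumptions 1--5, case \textup{(b)} with $c=1/8$, and the hypotheses of \cite[Theorem 2]{wy}, in which almost surely
\[
\frac1{\cB}\cdot\frac1n\sum_{i\in V}\|\tau_{i\cdot}(\hat\theta)-\tau^\star_{i\cdot}\|_2^2\longrightarrow(1-\rho)^{-1/2}\qquad(n\to\infty).
\]
\end{proposition}

\section{Conclusion}

The error bound for orthogonal learning on networks follows from an exponential moment bound for a single unit. Orthogonality enters through the expansion of a square. One application of convexity then handles network dependence, cross-fitting and the discarded units together.

\appendix

\section{Related Work}

The estimator, the model and the form of the bound are due to Wu and Yuan \cite{wy}, who build on the residualized loss of Robinson \cite{robinson} and Nie and Wager \cite{nw}. Each of our tools is known. Absorbing the nuisance cross term into the curvature is the mechanism behind the fourth-order rates of \cite{fs}. For independent data, fast rates with nuisances are derived by localized complexities in \cite{fs,vdl}. Fast rates from exponential moments over a finite class go back at least to Barron \cite{barron}; see also \cite{vanerven}. Splitting a dependent sum into independent color classes is Janson's extension of a method of Hoeffding \cite{janson}, and is used for learning bounds in \cite{rss}. Adding exponential inequalities by convexity is developed in \cite[Section 2.4]{esi}. Our product expansion for the split follows \cite{ps}. The weight grid is the standard one of \cite[Lemma 5]{sh}, and the softmax gradient bound also appears in \cite{wy}. Our contribution is their combination into a direct proof, the resulting sharper bound, and the two counterexamples.

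\section{Proof of the Orthogonal Estimation Bound (Theorem~\ref{thm:main})}

We first bound an exponential moment for one unit and one parameter. We then sum over the network and take a union bound over the grid of Appendix~\ref{app:grid}. Throughout, $\lambda=1/(16M)$ and
\begin{gather*}
D_i(\theta)=\hat\ell_i(\tau_{i\cdot}(\theta))-\hat\ell_i(\tau_{i\cdot}^\star),\qquad
a_i(\theta)=\frac{\lambda\kappa}4\|\tau_{i\cdot}(\theta)-\tau_{i\cdot}^\star\|_2^2,\qquad
\bar a_i(\theta)=\E_Z\,a_i(\theta),\\
\nu_i=\frac{2\sqrt k}\kappa\,\E_Z\bigl[(\hat m_i-m_i)^4+9B^2\|\hat e_i-e_i\|_4^4\bigr].
\end{gather*}

\subsection{Exponential moment for one unit}

\begin{lemma}\label{lem:unit}
For fixed $\theta\in\Theta$ and fixed functions $\hat m_i,\hat e_i$, we have $\E\exp\{\bar a_i-\lambda D_i-\lambda\nu_i\}\le1$.
\end{lemma}

\begin{proof}
Put $h=\tau_{i\cdot}(\theta)-\tau_{i\cdot}^\star$, $u=\hat e_i-e_i$, $v=\hat m_i-m_i$ and $b=\langle u,\tau_{i\cdot}^\star\rangle-v$. All four are functions of $Z_i$. Let $f=\langle\bm T_i-\hat e_i,h\rangle$. Then $\E[f\mid Z_i]=-\langle u,h\rangle$ and $\E[f\epsilon_i]=0$, and Assumption 2 gives $\E f^2\ge\kappa\,\E\|h\|_2^2$.

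The residual in $\hat\ell_i$ is $\epsilon_i+b$ at $\theta^\star$ and $\epsilon_i+b-f$ at $\theta$. Hence $D_i=f^2-2f(\epsilon_i+b)$, and
\begin{equation}\label{eq:mean}
\E D_i=\E f^2+2\,\E[b\langle u,h\rangle]
\ge\E f^2-\frac\kappa2\E\|h\|_2^2-\frac2\kappa\E\bigl[b^2\|u\|_2^2\bigr]
\ge\frac12\E f^2-\nu_i .
\end{equation}
The last step uses $|b|\le|v|+2B\|u\|_4$ and $\|u\|_2^2\le\sqrt k\,\|u\|_4^2$, which give
\[
b^2\|u\|_2^2\le\sqrt k\,\bigl(2v^2\|u\|_4^2+8B^2\|u\|_4^4\bigr)\le\sqrt k\,\bigl(v^4+9B^2\|u\|_4^4\bigr).
\]

Both residuals are at most $\sqrt M$ in absolute value, so $|D_i|\le M$ and $D_i^2\le4Mf^2$. Since $\ee^z\le1+z+z^2$ for $|z|\le1$, inequality \eqref{eq:mean} yields
\[
\E\ee^{-\lambda D_i}\le1+\lambda\nu_i-\frac\lambda2\E f^2+\frac\lambda4\E f^2
\le1+\lambda\nu_i-\bar a_i\le\ee^{\lambda\nu_i-\bar a_i}.\qedhere
\]
\end{proof}

We also need the deterministic inequality
\begin{equation}\label{eq:diam}
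\kappa\|t-t'\|_2^2\le\min\{4M,\;2L_l\|t-t'\|_\infty\}\qquad(t,t'\in\mathcal T_i).
\end{equation}
To prove it, let $F=\langle\bm T_i-e_i,t-t'\rangle$, so that the left side is at most $\E F^2$. As $F$ is a difference of two residuals, $F^2\le4M$. Also $\frac12F^2=\ell_i(t)+\ell_i(t')-2\ell_i(\frac{t+t'}2)\le L_l\|t-t'\|_\infty$. This proves \eqref{eq:diam}, which implies $0\le a_i\le1$.

\subsection{Summation over the network}\label{app:sum}

Each unit has at most $\chi-1$ others within distance $2K$. Greedy coloring therefore partitions $V$ into classes $H_1,\dots,H_\chi$ whose members are more than $2K$ apart. By Assumption 3, each $O_i$ is independent of the rest of its class, so the $O_i$ in a class are mutually independent. Fix $\theta$, and for $l\le\chi$ and $s\in\{1,2\}$ define
\[
S_{l,s}=\sum_{i\in H_l\cap V_s}(\bar a_i-\lambda D_i-\lambda\nu_i),\qquad
S'=\frac q2\sum_{i\in V}\bar a_i-\sum_{i\in I}\bar a_i,\qquad
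S''_l=\frac q6\sum_{i\in H_l}(a_i-2\bar a_i).
\]
The sums $S_{l,s}$ compare the loss with the integrated error on $I$. The sum $S'$ passes from $I$ to $V$, and the sums $S''_l$ pass to the observed covariates. The exponential of each has mean at most one:
\begin{itemize}
\item For $S_{l,s}$, condition on the folds and on $\hat g^{(-s)}$. This does not change the law of $(O_i)_{i\in V_s}$. The expectation factors, and Lemma~\ref{lem:unit} applies to each factor.
\item For $S'$, let $z_i=1-\ee^{-\bar a_i}\in[\bar a_i/2,1]$. Expand the product below and apply Assumption 5 to each term:
\[
\E\ee^{-\sum_{i\in I}\bar a_i}=\E\prod_{i\in V}\bigl(1-z_i+z_i\mathbf 1\{i\notin I\}\bigr)\le\prod_{i\in V}(1-qz_i)\le\ee^{-\frac q2\sum_{i\in V}\bar a_i}.
\]
\item For $S''_l$, the expectation factors. Since $\ee^z\le1+2z$ on $[0,1]$, we have $\E\ee^{qa_i/6}\le1+q\bar a_i/3\le\ee^{q\bar a_i/3}$.
\end{itemize}
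These $J=3\chi+1\le4\chi$ sums add up to
\[
S(\theta)=\frac q6\sum_{i\in V}(a_i+\bar a_i)-\lambda\sum_{i\in I}(D_i+\nu_i)
=\lambda\Bigl\{\frac{\kappa qn}{24}\cE(\theta)-\sum_{i\in I}(D_i(\theta)+\nu_i)\Bigr\}.
\]
By convexity, $\ee^{S(\theta)/J}$ is at most the average of the $J$ exponentials. Whatever the dependence among them, it follows that
\begin{equation}\label{eq:mgf}
\E\,\ee^{S(\theta)/J}\le1 .
\end{equation}

\subsection{Final proof of Theorem~\ref{thm:main}}

Let $\Theta_\eta$ be the grid of Lemma~\ref{lem:grid}. By \eqref{eq:mgf}, Markov's inequality and a union bound, with probability at least $1-\delta$ every $\theta\in\Theta_\eta$ satisfies $S(\theta)\le4\chi\log(|\Theta_\eta|/\delta)$, that is,
\begin{equation}\label{eq:union}
\frac{\kappa qn}{24}\cE(\theta)\le64M\chi\log\frac{|\Theta_\eta|}\delta+\sum_{i\in I}D_i(\theta)+\sum_{i\in I}\nu_i .
\end{equation}
Take a grid point $\theta'$ whose rows are within $\eta$ of those of $\hat\theta$. Since $\hat\theta$ minimizes the loss, $\sum_{i\in I}D_i(\hat\theta)\le0$. The Lipschitz condition, the definition of $\nu_i$, and \eqref{eq:diam} then give, respectively,
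\[
\sum_{i\in I}D_i(\theta')\le\tilde nL_l\eta,\qquad
\sum_{i\in I}\nu_i\le\frac{18\tilde nB^2k^{3/2}}\kappa(r_m^4+r_e^4),\qquad
\cE(\hat\theta)\le2\cE(\theta')+\frac{8L_l\eta}\kappa .
\]
Combine these with \eqref{eq:union} at $\theta'$, the bound on $|\Theta_\eta|$, and $\tilde n\le\gamma qn$. \qed

\subsection{Proof of Corollary~\ref{cor:wy}}

Let $y=\Delta\cW\sqrt{\cL\chi/(qn)}$. Since $\sqrt\chi\le2d_{K,n}$, we have $y\le2d_{K,n}\Delta\cW\sqrt{\gamma\cL/\tilde n}$. If $y\ge1$, then \eqref{eq:diam} gives $\cE(\hat\theta)\le8M/\kappa\le8My/\kappa$, which suffices.

If $y<1$, take $\eta=My/L_l$. Then
\[
\log(1+3G/\eta)\le\log(4\ee^{\Delta^2}/y)\le\Delta^2+2/y\le3\Delta^2/y .
\]
The expression in braces in Theorem~\ref{thm:main} is therefore at most $M\{3y+y^2\log(1/\delta)+\gamma y\}\le5\gamma My/\delta$. This proves the displayed bound. Cases (a) and (b) follow by substituting their values of $\kappa$. \qed

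\subsection{Other splits}\label{app:split}

The following two remarks are not used above. For an arbitrary split, condition on the folds and replace $V$ by $I$ in every sum. The same proof bounds the average error over the retained units, with $\tilde n$ in place of $n$ and $q=\gamma=1$.

Next, let units enter $V_1$ independently with probability $\pi$, and let $V_2$ consist of the units at distance greater than $2K$ from $V_1$. Each coin flip affects at most $\chi$ of the variables $F_i=\exp(-\bar a_i\mathbf 1\{i\in I\})$. Finner's inequality \cite{finner} states that $\E\prod_iF_i^{1/\chi}\le\prod_i(\E F_i)^{1/\chi}$ for nonnegative functions of independent variables, if each variable enters at most $\chi$ of the functions. It gives $\E\ee^{S'/\chi}\le1$ with
\[
q=\min_i\Pr(i\in I)\ge\pi+(1-\pi)^\chi\ge1/\chi .
\]
In Appendix~\ref{app:sum}, use $\chi$ copies of $S'/\chi$ in place of $S'$, so that $J=4\chi$. The theorem and corollary then hold with this $q$. In particular, $\gamma\le\chi$ for every $\pi$.

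\section{Covering Bound for the Attention-Based Model}\label{app:grid}

\begin{lemma}\label{lem:grid}
For every $\eta>0$ there is a deterministic set $\Theta_\eta\subseteq\Theta$ with $\log|\Theta_\eta|\le8\cW^2\cL\log(1+3G/\eta)$ such that each $\theta\in\Theta$ has a $\theta'\in\Theta_\eta$ with $\|\tau_{i\cdot}(\theta)-\tau_{i\cdot}(\theta')\|_\infty\le\eta$ for all $i$ and all covariates.
\end{lemma}

\begin{proof}
If $\eta\ge2B$, one point suffices. Assume $\eta<2B$, and put $Q=\cW\Lambda\ge\Lambda+1\ge2$. Pad narrow layers with zeros, and deepen shallow networks using $x=x_+-(-x)_+$. All parameters then share one architecture, with at most $2\cL\cW(\cW+1)+1\le4\cW^2\cL$ coordinates.

Suppose that $\theta,\theta'\in\Theta$ differ by at most $t\Lambda$ in each weight and bias, and by at most $t\bar\beta$ in $\beta$. For either network, let $x_l,x_l'$ be the outputs of layer $l$ at a common input. In the sup norm, $\|x_l\|+1\le Q(\|x_{l-1}\|+1)\le2Q^l$. Hence
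\[
\|x_l-x_l'\|\le Q\|x_{l-1}-x_{l-1}'\|+tQ(\|x_{l-1}\|+1)\le Q\|x_{l-1}-x_{l-1}'\|+2tQ^l ,
\]
and the final outputs differ by at most $\zeta=2t\cL Q^{\cL}$. The scores $\beta|w_{ij}|$ differ by at most $\bar\beta(\zeta+Bt)$. The gradient of $\alpha_{ij}$ in the scores has $\ell_1$ norm $2\alpha_{ij}(1-\alpha_{ij})\le1/2$. Therefore
\[
\|\tau_{i\cdot}(\theta)-\tau_{i\cdot}(\theta')\|_\infty\le\zeta+\tfrac12B\bar\beta(\zeta+Bt)\le4\cL Gt .
\]

Take $t=\eta/(4\cL G)$. Cut the range of each coordinate into $\lceil2/t\rceil$ equal intervals, and pick one element of $\Theta$ from each cell that meets $\Theta$. Since $G/\eta\ge Q^{\cL}/2\ge\cL$, we have $\lceil2/t\rceil=\lceil8\cL G/\eta\rceil\le(3G/\eta)^2$. The bound on $|\Theta_\eta|$ follows.
\end{proof}

\section{Proofs of the Counterexamples (Propositions~\ref{prop:pair} and~\ref{prop:rho})}

In both examples $K=p=1$, all covariates are zero, and distinct components of the network are independent. We take the full class $\Theta$ with $B=\bar\beta=\Lambda=\cL=1$ and $\cW=2$. Outcomes and nuisances are bounded, so $M$ and $L_l$ are absolute constants.

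\begin{proof}[Proof of Proposition~\ref{prop:pair}]
In the $j$th triangle, with probability $5^{-j}$ draw three independent $\mathrm{Bernoulli}(1/3)$ treatments. Otherwise treat exactly one unit, chosen uniformly. Every treatment pattern has positive probability, every propensity is $1/3$, and the pairwise correlations are $-(1-5^{-j})/2$.

For $\omega\in\{0,1/2\}$, let the potential outcomes be $Y_i(\bm t)=\omega\bigl(\sum_{l\in\bar\N_1(i)}t_l-1\bigr)$. In both models $m_i=\epsilon_i=0$. The true row $(\omega,\omega,\omega)$ is realized by $\tilde W\equiv\omega$ and $W\equiv2\omega$.

Couple the models by using the same treatments, the same split and the same randomness in the estimator. With probability at least $1-\sum_{j\ge1}5^{-j}=3/4$, every triangle has exactly one treated unit. All outcomes then vanish in both models, so the estimates coincide. The two true rows are at squared distance $3/4$, so the two mean squared errors sum to at least $3/8$, and one of them is at least $3/16$. Thus, for each $n$ divisible by three, one model has error at least $3/16$ with probability at least $3/8$. One of the two models does so for infinitely many $n$.
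\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
Take a union of disjoint edges. On each edge, let the two treatments have mean $1/2$ and correlation $-\rho$, and call their covariance matrix $\Sigma$. Let $Y_i=0$ and $\tau^\star_{i\cdot}=0$. Put $r=\sqrt{(1-\rho)/8}$ and $\bm1=(1,1)^\top$, and use the nuisance estimates $\hat m_i=-r$ and $\hat e_i=(\frac12-r)\bm1$. Then $r_m=r_e=r$, all true and estimated propensities lie in $[1/8,7/8]$, and $\Sigma\bm1=2r^2\bm1$.

The model assigns a common row $t\in[-1,1]^2$ to all units, and
\[
\E\,\hat\ell_i(t)=r^2-2r^2\bm1^\top t+t^\top(\Sigma+r^2\bm1\bm1^\top)t .
\]
This quadratic has the unique minimizer $t=\bm1/4$. By the strong law over edges, the coefficients of the average empirical loss converge to its coefficients. The convergence is uniform on $[-1,1]^2$, so the estimated row tends to $\bm1/4$ and the mean squared error tends to $1/8$. Meanwhile $\cB\to8r^4(1-\rho)^{-3/2}=\sqrt{1-\rho}/8$.
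\end{proof}

\end{document}
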